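\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{cite,enumerate}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ind}{\mathbb{I}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\fkD}{\mathfrak{D}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
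\newcommand{\bF}{\bm{F}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bhmu}{\hat{\bm{\mu}}^\star}
\newcommand{\bzero}{\bm{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Constrained Learning with Non-Convex Losses\\ without Decomposability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness, robustness, and safety requirements are commonly imposed on learning through Lagrangian duality. When the losses are non-convex, guarantees for this approach rely on the model approximating a decomposable function space, which is too large to be learned from samples. In this paper, we replace that space by predictors with finitely many pieces. For $m$ constraints, non-atomic features, and arbitrary bounded losses, we show that the risks of any randomized predictor are matched exactly by a deterministic one that switches among the same hypotheses on $2m+2$ parallel slabs. At least $2m+1$ slabs are needed. As a consequence, the duality gap of a model made of $K$ experts on parallel slabs, with losses in $[0,1]$ and one feasible expert, is at most $(2m+1)/(K-1)$. It can be arbitrarily close to $2m/(K+2m-1)$. We obtain an empirical duality gap bound that contains the non-convex bound of Chamon, Paternain, Calvo-Fullana, and Ribeiro as a special case, together with a dual algorithm whose deterministic output has no residual infeasibility. We apply these results to rate constraints, Lipschitz predictors, and fair division among $n$ agents with unequal shares, where they lower the bound on the number of cuts from $3n-4$ to $2n-1$.
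\end{abstract}

\section{Introduction}
\label{S:intro}

Learned predictors are expected to do more than attain a small average loss. They must also keep error rates low on subpopulations, withstand perturbed inputs, or respect limits on how often an action is taken. Such requirements are constraints on expected losses, and these losses are often non-convex or even discontinuous~\cite{Agarwal18,Cotter19,Chamon20}. The usual way to handle them is to solve the Lagrangian dual of the empirical problem, since doing so only calls for unconstrained training. This raises two questions: how far the empirical dual value~$\hat D^\star$ is from the value~$P^\star$ of the statistical problem, and how to turn a dual solution into a predictor that meets the requirements.

Chamon, Paternain, Calvo-Fullana, and Ribeiro~\cite[Thm.~1]{Chamon23} answered the first question by proving that, with high probability,
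\begin{equation}\label{E:old}
	\big| P^\star - \hat D^\star \big| \leq (1+\Delta)(M\nu + \bar\zeta).
\end{equation}
Here, $\Delta$ bounds the Lagrange multipliers, $\bar\zeta$ is the uniform convergence error, $M$ is the Lipschitz constant of the losses, and~$\nu$ is the accuracy with which the hypothesis class covers its closed convex hull. For non-convex losses, they require non-atomic features, finitely many labels, and that this hull be \emph{decomposable}, i.e., closed under gluing functions along arbitrary measurable sets. Lyapunov's convexity theorem then gives strong duality over the hull.

Two difficulties remain. First, a class that can be learned cannot cover a decomposable space well. We show that for classes of finite VC dimension, $M\nu$ is always at least half of a bound on the duality gap that holds trivially~(Proposition~\ref{T:floor}). Second, all the minimizers of the Lagrangian may be infeasible, even at the optimal multiplier~(Example~\ref{R:single}).

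Later work has addressed both difficulties in part. Strong duality over decomposable spaces now covers real-valued labels, discontinuous losses, and risk measures~\cite{Kalogerias22,Kalogerias23}. Bounds like~\eqref{E:old} exist for pointwise constraints~\cite{Boero26} and for equality constraints~\cite{Barthakur25}. The latter only require the model to approximate a solution of the decomposable problem, although this can be arbitrarily hard depending on the distributions. Augmented Lagrangians close the gap under additional regularity conditions by changing the dual problem~\cite{Boero25}. Individual Lagrangian minimizers are nearly feasible when the risks are convex and smooth and the objective is strongly convex~\cite{Elenter24}. Closest to our setting, Rahimi, Pougkakiotis, and Kalogerias~\cite{Rahimi26} describe the conflict between decomposability and generalization and address it using growing balls of a universal kernel space. They learn the optimal value at a distribution-dependent rate and obtain feasibility up to a residual that does not decrease with the sample size. Finally, one may return a randomized predictor~\cite{Agarwal18,Cotter19} and derandomize it by drawing a hypothesis for each cell of a fine partition~\cite{Cotter19d,Larsen24,Okoroafor26}. This preserves risks only approximately, and the number of cells grows with the desired accuracy.

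This paper shows that the conflict can be avoided, because duality needs only a small number of gluing operations. Its main contribution is a bound on the empirical duality gap~(Theorem~\ref{T:main}) in which the decomposable space is replaced by \emph{splices} of $2m+2$ hypotheses, where~$m$ is the number of constraints. The theorem allows any label space and any bounded losses, and it implies~\eqref{E:old} under the non-convex hypotheses of~\cite{Chamon23}. For piecewise models, it gives a duality gap of about~$2m/K$, where~$K$ is the number of pieces, and we prove a nearly matching lower bound. This rate holds no matter how poorly the model approximates the best unrestricted predictor. The theorem also provides a deterministic predictor whose constraint violation is purely statistical.

The argument follows the three-step outline of~\cite{Chamon23}. For the \emph{duality gap}~(Section~\ref{S:duality}), we prove a version of the Lyapunov and Dvoretzky--Wald--Wolfowitz~\cite{DWW51} theorems that preserves~$n$ integrals with at most~$2n-1$ cuts. We use it to bound the \emph{approximation gap}~(Section~\ref{S:approximation}) and then account for the \emph{empirical gap}~(Section~\ref{S:empirical}). The first step is the main new ingredient. Bounds on the number of cuts are classical for two parts~\cite{Hobby65,Stromquist85} and for equal shares~\cite{Alon87}, but we need many parts with arbitrary weights. Even for the special case of cake cutting with unequal shares, the best bound we know of is~$3n-4$~\cite{Crew20}, while~$2n-2$ cuts can be necessary~\cite{SegalHalevi19}. We close with an algorithm~(Section~\ref{S:algorithm}) and applications~(Section~\ref{S:applications}).

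\section{A Primer on Dual Learning and Splices}
\label{S:primer}

Let~$\fkD_0,\dots,\fkD_m$, $m \geq 1$, be distributions of pairs~$(\bx,y)$, where~$\bx \in \calX \subseteq \setR^d$ and~$y$ belongs to an arbitrary measurable space~$\calY$. Fix measurable losses~$\ell_i: \setR^k \times \calY \to [0,B]$ and levels~$c_i \in [0,B]$. The risks of a measurable predictor~$f: \calX \to \setR^k$ are
\begin{equation*}
	R_i(f) = \E_{(\bx,y) \sim \fkD_i}\big[ \ell_i(f(\bx),y) \big],
	\qquad
	\bR(f) = \big( R_0(f),\dots,R_m(f) \big).
\end{equation*}
For a class of predictors~$\calF$, we write~$\bR(\calF) = \{\bR(f) \mid f \in \calF\}$. The constrained learning problem over~$\calF$ is
\begin{equation}\label{P:csl}\tag{P-CSL}
	P^\star(\calF) = \inf \big\{ R_0(f) \mid f \in \calF,\ R_i(f) \leq c_i \text{ for } i = 1,\dots,m \big\}.
\end{equation}

\subsection{The dual problem}

The dual of~\eqref{P:csl} is
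\begin{equation}\label{P:dual}\tag{D-CSL}
	D^\star(\calF) = \sup_{\bmu \in \setR_+^m} d_\calF(\bmu),
	\qquad
	d_\calF(\bmu) = \inf_{f \in \calF} L(f,\bmu),
\end{equation}
for the Lagrangian~$L(f,\bmu) = R_0(f) + \sum_{i=1}^m \mu_i (R_i(f) - c_i)$. Weak duality gives~$D^\star(\calF) \leq P^\star(\calF)$. We reserve~$\calH$ for the hypothesis class of the learner and write~$P^\star$, $D^\star$, and~$d$ when~$\calF = \calH$. Replacing each~$R_i$ by its average~$\hat R_i$ over~$N_i$ independent samples from~$\fkD_i$ defines~$\hat\bR$, $\hat L$, $\hat d$, and the empirical dual problem
\begin{equation}\label{P:emp}\tag{$\widehat{\textup{D}}$-CSL}
	\hat D^\star = \sup_{\bmu \in \setR_+^m}\ \inf_{f \in \calH}\ \hat L(f,\bmu).
\end{equation}

It is well known that the dual problem computes the value of the best \emph{randomized} predictor. We use this fact in the following form, which applies equally to the empirical distributions.

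\begin{lemma}\label{T:mixture}
Suppose some~$f' \in \calF$ has~$R_i(f') \leq c_i - \xi$ for~$i = 1,\dots,m$, where~$\xi > 0$. Then
\begin{equation}\label{E:mixture}
	D^\star(\calF) = \inf \big\{ r_0 \mid \br \in \conv \bR(\calF),\ r_i \leq c_i \text{ for } i = 1,\dots,m \big\}.
\end{equation}
Moreover, \eqref{P:dual} has a solution and every solution satisfies~$\norm{\bmu}_1 \leq B/\xi$.
\end{lemma}

\begin{proof}
The right-hand side of~\eqref{E:mixture} is a convex program with finite value and a strictly feasible point. By Slater's theorem, it has no duality gap and its dual has a solution~\cite[Prop.~5.3.1]{Bertsekas09}. Its dual function is~$d_\calF$, since an affine function has the same infimum over a set and over its convex hull. Finally, a dual solution satisfies~$0 \leq d_\calF(\bzero) \leq d_\calF(\bmu) \leq L(f',\bmu) \leq B - \xi\norm{\bmu}_1$.
\end{proof}

\subsection{Two limitations of the existing guarantee}

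A class~$\calG$ is \emph{decomposable} if, for all~$f,f' \in \calG$ and measurable~$\calZ \subseteq \calX$, it contains the function equal to~$f$ on~$\calZ$ and to~$f'$ elsewhere. To see what this hypothesis can provide, note that~$D^\star \geq d(\bzero)$, so that every feasible problem satisfies
\begin{equation}\label{E:trivial}
	P^\star - D^\star \leq \sup_{f \in \calH} R_0(f) - \inf_{f \in \calH} R_0(f).
\end{equation}
In the non-convex case, the term~$M\nu$ in~\eqref{E:old} improves on~\eqref{E:trivial} by at most a factor of two.

\begin{proposition}\label{T:floor}
Let~$\bx$ be non-atomic under~$\fkD_0$, let~$\ell_0(\cdot,y)$ be $M$-Lipschitz for all~$y$, and let the functions~$(\bx,y) \mapsto \ell_0(f(\bx),y)$, $f \in \calH$, form a totally bounded subset of~$L_1(\fkD_0)$. Suppose~$\calG \supseteq \calH$ is decomposable and every~$\phi \in \calG$ is within~$\nu$ of some~$f \in \calH$ in~$L_1(\fkD_0)$. Then~$2M\nu \geq \sup_{\calH} R_0 - \inf_{\calH} R_0$.
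\end{proposition}

\begin{proof}
Let~$u,u'$ be the loss functions of~$f,f' \in \calH$ and let~$u_1,\dots,u_Q$ be an $\epsilon$-net of the loss class. All norms below are in~$L_1(\fkD_0)$. Lyapunov's theorem states that a non-atomic measure with values in a finite-dimensional space has convex range~\cite[Ch.~IX]{Diestel77}. Hence, some~$\calZ \subseteq \calX$ carries exactly half of each of the~$2Q$ integrals~$\norm{u - u_q}$ and~$\norm{u' - u_q}$. The loss~$v$ of the predictor equal to~$f$ on~$\calZ$ and~$f'$ elsewhere then satisfies
\begin{equation*}
	2\norm{v - u_q} = \norm{u - u_q} + \norm{u' - u_q} \geq \norm{u-u'} \geq R_0(f) - R_0(f')
	\quad \text{for all } q.
\end{equation*}
This predictor belongs to~$\calG$, so~$\norm{v - u_q} \leq M\nu + \epsilon$ for some~$q$. Now let~$\epsilon \to 0$.
\end{proof}

Total boundedness holds, in particular, for loss classes of finite VC dimension~\cite{Haussler92}. The second limitation concerns feasibility. A dual solution certifies only an average of constraint values, as has been observed in~\cite{Agarwal18,Cotter19,Rahimi26}.

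\begin{example}\label{R:single}
Let~$\calH$ consist of three constant predictors, the coordinate vectors~$\be_0,\be_1,\be_2$ of~$\setR^3$. On their convex hull, let~$\ell_i(\bm z,y) = z_i$, and take~$c_1 = c_2 = 0.9$. There is no sampling error, and~$\hat d(\bmu) = \min\{1,\mu_1,\mu_2\} - 0.9(\mu_1+\mu_2)$ is maximized only at~$\bmu = \bzero$. The Lagrangian minimizers are then~$\be_1$ and~$\be_2$, each of which violates a constraint by~$0.1$.
\end{example}

This instance has linear losses and satisfies Assumptions~1--4 of~\cite{Chamon23} with~$M = 1$, $\nu = \sqrt{2/3}$, and~$\xi = 0.08$. The assertion in~\cite[Thm.~1]{Chamon23} that a \emph{single} Lagrangian minimizer is nearly feasible therefore cannot be retained in general. We replace it by a statement about several minimizers used side by side.

\subsection{Splices}

Fix a measurable \emph{score}~$g: \calX \to \setR$, e.g., one of the features.

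\begin{definition}[Splice]\label{D:splice}
A \emph{splice with~$K$ pieces} of a class~$\calF$ is a predictor of the form
\begin{equation*}
	\phi(\bx) = f_a(\bx) \quad \text{whenever } \tau_{a-1} \leq g(\bx) < \tau_a,
	\qquad a = 1,\dots,K,
\end{equation*}
with thresholds~$-\infty = \tau_0 \leq \tau_1 \leq \dots \leq \tau_K = \infty$ and \emph{components}~$f_1,\dots,f_K \in \calF$, not necessarily distinct. We denote the set of these predictors by~$\calF_K$.
\end{definition}

Thus, $\calF = \calF_1 \subseteq \calF_2 \subseteq \cdots$, and the pieces are parallel slabs when~$g$ is linear. The word ``splice'' is used in~\cite{Rahimi26} for gluing along arbitrary measurable sets. In contrast, if~$\calF$ has~$p$ parameters, then~$\calF_K$ has only~$Kp + K-1$.

\section{Empirical Dual Learning with Splices}
\label{S:main}

We now relate~\eqref{P:emp} to~\eqref{P:csl}. We rely on the following assumptions.

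\begin{assumption}\label{A:score}
The score is non-atomic, i.e., $\Pr_{\fkD_i}[g(\bx) = t] = 0$ for all~$t \in \setR$ and~$i = 0,\dots,m$.
\end{assumption}

\begin{assumption}\label{A:uniform}
For each~$i = 0,\dots,m$, there is a number~$\zeta_i = \zeta_i(N_i,\delta)$ such that~$\sup_{f \in \calH} |R_i(f) - \hat R_i(f)| \leq \zeta_i$ with probability at least~$1-\delta$. We write~$\bar\zeta = \max_i \zeta_i$.
\end{assumption}

\begin{assumption}\label{A:slater}
There are~$\xi > 0$ and~$f',\hat f' \in \calH$ with~$R_i(f') \leq c_i - \xi$ and~$\hat R_i(\hat f') \leq c_i - \xi$ for~$i = 1,\dots,m$.
\end{assumption}

Assumption~\ref{A:score} can be met whenever~$\bx$ is non-atomic under each~$\fkD_i$. Indeed, two independent copies~$\bx,\bx'$ then differ almost surely. By Fubini's theorem, $\Pr[\bw^\top\bx = \bw^\top\bx'] = 0$ for almost every~$\bw \in \setR^d$, so almost every linear score is non-atomic.

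Assumptions~\ref{A:uniform} and~\ref{A:slater} are taken from~\cite{Chamon23}. The second half of Assumption~\ref{A:slater} is a condition on the sample, and our probability statements mean that, outside an event of the stated probability, the conclusions hold for every sample that satisfies it. If the losses of a class take at most~$\Pi$ distinct vectors of values on any~$N$ points, the Rademacher bound and Massart's lemma~\cite[Thms.~3.3 and~3.7]{Mohri18} give Assumption~\ref{A:uniform} with
\begin{equation}\label{E:patterns}
	\zeta_i(N,\delta) = 2B\sqrt{\frac{2\log\Pi}{N}} + B\sqrt{\frac{\log(2/\delta)}{2N}}.
\end{equation}
As usual, we take suprema of empirical processes to be measurable.

\begin{theorem}\label{T:main}
Under Assumptions~\ref{A:score}--\ref{A:slater}, let~$\bmu^\star$ and~$\bhmu$ solve~\eqref{P:dual} over~$\calH$ and~\eqref{P:emp}, respectively, and let~$\Delta = \max(\norm{\bmu^\star}_1, \|\bhmu\|_1) \leq B/\xi$. The following hold simultaneously with probability at least~$1-(m+1)\delta$.
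\begin{enumerate}[1)]
\item The empirical dual value satisfies
\begin{equation}\label{E:sandwich}
	P^\star(\calH_{2m+2}) - (1+\Delta)\bar\zeta \leq \hat D^\star \leq P^\star + (1+\Delta)\bar\zeta.
\end{equation}

\item If~$\hat\bR(\calH)$ is closed, there is a splice~$\hat\phi \in \calH_{2m+2}$ with at most~$m+1$ distinct components, all of which minimize~$\hat L(\cdot,\bhmu)$ over~$\calH$, such that
\begin{equation}\label{E:recovery}
	\big| R_0(\hat\phi) - \hat D^\star \big| \leq \zeta_0
	\quad \text{and} \quad
	R_i(\hat\phi) \leq c_i + \zeta_i, \quad i = 1,\dots,m.
\end{equation}

\item The empirical duality gap satisfies
\begin{equation}\label{E:gap}
	\big| P^\star - \hat D^\star \big| \leq \gamma + (1+\Delta)\bar\zeta
\end{equation}
in each of the following cases.
\begin{enumerate}[(i)]
	\item $\calH = \calE_K$ for some class~$\calE$, a member of~$\calE_{K_0}$ is feasible for some~$K_0 < K$, and
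	\begin{equation*}
		\gamma = \frac{(2m+1)B}{K - K_0}.
	\end{equation*}

	\item There are~$\omega \geq 0$ and a class~$\calG \supseteq \calH$, e.g., $\calG = \calH$, such that every~$\phi \in \calG_{2m+2}$ admits an~$f \in \calH$ with~$R_i(f) \leq R_i(\phi) + \omega$ for~$i = 0,\dots,m$. In addition, $R_i(f') \leq c_i - \omega - \xi$ for~$i = 1,\dots,m$, and
	\begin{equation*}
		\gamma = (1+\norm{\bmu_\omega}_1)\,\omega \leq (1 + B/\xi)\,\omega,
	\end{equation*}
	where~$\bmu_\omega$ maximizes~$d_\calG(\bmu) + \omega\norm{\bmu}_1$ over~$\setR_+^m$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The closedness condition only ensures that minimizers exist. It holds for finitely-valued losses, as well as for continuous losses with a compact, continuous parametrization.

Before proving Theorem~\ref{T:main}, let us compare it with~\eqref{E:old}. Under the non-convex hypotheses of~\cite[Thm.~1(b)]{Chamon23}, the features are non-atomic and the closed convex hull~$\calG$ of~$\calH$ is decomposable, so that~$\calG_{2m+2} = \calG$. Case~(ii) then holds with~$\omega = M\nu$. Since the constant~$\Delta$ of~\cite{Chamon23} also bounds~$\norm{\bmu_\omega}_1$ by definition, \eqref{E:gap} implies~\eqref{E:old}. We do not revisit the convex case of that theorem, which allows atoms. In the non-convex case, Theorem~\ref{T:main} goes further in three respects.

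\begin{enumerate}[(a)]
	\item \emph{Hypotheses.} It requires neither decomposability, nor continuity of the losses, nor finitely many labels. Rate constraints are therefore covered without smooth surrogates.

	\item \emph{Size of the gap.} Whereas~$M\nu$ is bounded below~(Proposition~\ref{T:floor}), $\gamma$ tends to zero along natural families of learnable classes~(Section~\ref{S:applications}). In case~(i), $\gamma$ involves no multiplier and no approximation parameter, and its leading constant~$2m+1$ cannot be lowered below~$2m$~(Proposition~\ref{T:lower}).

	\item \emph{Primal recovery.} By~\eqref{E:sandwich} and~\eqref{E:recovery}, the deterministic predictor~$\hat\phi$ has~$R_0(\hat\phi) \leq P^\star + (2+\Delta)\bar\zeta$ and violates the constraints by at most~$\bar\zeta$. There is no residual such as those in~\cite{Elenter24,Rahimi26}. The price is that~$\hat\phi$ lies in~$\calH_{2m+2}$ rather than~$\calH$. Its thresholds depend on the distributions, and Section~\ref{S:algorithm} shows how to learn them.
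\end{enumerate}

The proof of Theorem~\ref{T:main} occupies the next three subsections.

\subsection{The duality gap}
\label{S:duality}

By Lemma~\ref{T:mixture}, the duality gap is the advantage of randomized predictors over deterministic ones. The next result shows that~$2m+1$ additional pieces remove this advantage.

\begin{proposition}\label{T:splice}
Let Assumption~\ref{A:score} hold and let~$\calF$ be any class. Take finitely many~$\phi_j \in \calF_{K_j}$ and weights~$p_j \geq 0$ that sum to one. Then there is a splice~$\phi \in \calF_K$, whose components are among those of the~$\phi_j$, such that
\begin{equation*}
	\bR(\phi) = \sum_j p_j \bR(\phi_j)
	\quad \text{and} \quad
	K = \Big\lceil \sum_j p_j K_j \Big\rceil + 2m+1.
\end{equation*}
In particular, $\conv \bR(\calF) \subseteq \bR(\calF_{2m+2})$. If~$\calF$ has a strictly feasible member, then
\begin{equation}\label{E:interlace}
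	P^\star(\calF_{2m+2}) \leq D^\star(\calF) \leq P^\star(\calF).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{X:splice}.
\end{proof}

The proof adds the number of thresholds to the Lagrangian as a penalty. Switching from one minimizer of this penalized Lagrangian to another, at any point, increases its value by at most two. A fixed point argument shows that~$m+1$ such switches suffice to match all the risks. The penalty then bounds the total number of thresholds, including those within the minimizers themselves.

\subsection{The approximation gap}
\label{S:approximation}

Inequality~\eqref{E:interlace} involves two different classes. To bound the gap of~$\calH$ itself, we can either make room for the additional pieces within~$\calH$ or approximate the splice by a member of~$\calH$. These options lead to the two cases in Theorem~\ref{T:main}.

\begin{proposition}\label{T:approx}
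Under Assumptions~\ref{A:score} and~\ref{A:slater}, $0 \leq P^\star - D^\star \leq \gamma$ in cases~(i) and~(ii) of Theorem~\ref{T:main}.
\end{proposition}

\begin{proof}
See Appendix~\ref{X:approx}.
\end{proof}

A single family of classification problems shows that Proposition~\ref{T:splice} and case~(i) are nearly optimal.

\begin{proposition}\label{T:lower}
For all~$m,K \geq 1$ and~$\beta \in (0,1)$, there is a problem with $\{0,1\}$-valued losses that satisfies Assumption~\ref{A:score} and a finite class~$\calE$ of constant predictors, one of them strictly feasible with margin~$1-\beta$, such that
\begin{equation*}
	D^\star(\calE_K) \leq \beta
	\quad \text{and} \quad
	P^\star(\calE_{K'}) \geq \frac{K + 2m - K'}{K + 2m - 1}
	\quad \text{for all } K' \geq 1.
\end{equation*}
\end{proposition}

\begin{proof}
See Appendix~\ref{X:lower}.
\end{proof}

Taking~$K = 1$, $K' = 2m$, and~$\beta < 1/(2m)$ shows that~\eqref{E:interlace} fails with~$2m$ pieces. The optimal number is therefore~$2m+1$ or~$2m+2$. Taking~$K' = K \geq 2$ and~$\beta \to 0$ shows that, over all problems covered by case~(i) with~$K_0 = 1$,
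\begin{equation}\label{E:sharp}
	\frac{2m}{K + 2m - 1} \leq \sup \frac{P^\star - D^\star}{B} \leq \frac{2m+1}{K-1}.
\end{equation}

\subsection{The empirical gap}
\label{S:empirical}

It remains to pass from expectations to sample averages. The bound on the value below is the one in~\cite{Chamon23}, and the reduction to~$m+1$ hypotheses is familiar from~\cite{Cotter19}.

\begin{proposition}\label{T:empirical}
Under Assumptions~\ref{A:score}--\ref{A:slater}, it holds with probability at least~$1-(m+1)\delta$ that
\begin{equation}\label{E:empirical}
	\big| D^\star - \hat D^\star \big| \leq (1+\Delta)\bar\zeta
\end{equation}
and that statement~2 of Theorem~\ref{T:main} is true.
\end{proposition}

\begin{proof}
See Appendix~\ref{X:empirical}.
\end{proof}

Combining~\eqref{E:empirical} with~\eqref{E:interlace} yields~\eqref{E:sandwich}, and combining it with Proposition~\ref{T:approx} yields~\eqref{E:gap}. This completes the proof of Theorem~\ref{T:main}.

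\section{A Splicing Algorithm}
\label{S:algorithm}

Algorithm~\ref{L:splice} learns both the components and the thresholds of a splice from data. It first runs dual ascent as in~\cite{Chamon23}, accessing~$\calH$ only through approximate unconstrained minimization. It then uses a second sample to replace the uniform mixture of the iterates by a single splice.

\begin{algorithm}[ht]
\caption{Dual ascent with splicing}
\label{L:splice}
\begin{algorithmic}[1]
	\State Set~$\bmu^{(0)} = \bzero$ and~$\eta = 1/(B\sqrt{mT})$.
	\For{$t = 0,\dots,T-1$}
		\State Find~$f^{(t)} \in \calH$ with~$\hat L(f^{(t)},\bmu^{(t)}) \leq \hat d(\bmu^{(t)}) + \rho$.
		\State Set~$\mu_i^{(t+1)} = \max\big\{ 0,\ \mu_i^{(t)} + \eta (\hat R_i(f^{(t)}) - c_i) \big\}$ for~$i = 1,\dots,m$.
	\EndFor
	\State Draw~$N'$ new independent samples from each~$\fkD_i$ and denote their empirical risks by~$\check\bR$.
	\State Return a~$\phi \in \{f^{(0)},\dots,f^{(T-1)}\}_{2m+2}$ that minimizes~$\big\| \check\bR(\phi) - \frac{1}{T}\sum_t \check\bR(f^{(t)}) \big\|_\infty$.
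\end{algorithmic}
\end{algorithm}

Splices with~$K$ pieces of~$T$ fixed predictors produce at most~$(N'+1)^{K-1}T^K$ vectors of losses on~$N'$ points. By~\eqref{E:patterns}, their uniform convergence error is at most
\begin{equation}\label{E:zetaK}
	\zeta'_K = 2B\sqrt{\frac{2K\log(T(N'+1))}{N'}} + B\sqrt{\frac{\log(2/\delta)}{2N'}},
\end{equation}
which does not depend on the complexity of~$\calH$.

\begin{theorem}\label{T:algorithm}
Let~$\epsilon_T = \rho + (1+\Delta)^2 B\sqrt{m/T}$. Under Assumptions~\ref{A:score}--\ref{A:slater}, with probability at least~$1-2(m+1)\delta$, the output of Algorithm~\ref{L:splice} satisfies
\begin{align*}
	R_0(\phi) &\leq P^\star + (2+\Delta)\bar\zeta + \epsilon_T + 4\zeta'_{2m+2},
	\\
	R_i(\phi) &\leq c_i + \zeta_i + \epsilon_T + 4\zeta'_{2m+2}, \qquad i = 1,\dots,m.
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{X:algorithm}.
\end{proof}

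The corresponding guarantee in~\cite[Thm.~3]{Chamon23} is for a randomized predictor. Here, the predictor is deterministic and its number of pieces does not depend on~$T$ or on the target accuracy. The last step of Algorithm~\ref{L:splice} is a finite search that takes polynomial time for fixed~$m$. For large~$m$, it can be replaced by linear programming at the cost of a logarithmic factor in the number of pieces.

\begin{remark}\label{R:lp}
The following procedure adapts the repeated halving of Alon and Graur~\cite{AlonGraur}. Sort the~$Q = (m+1)N'$ new points by their scores, which are almost surely distinct. Maintain a partition into blocks of consecutive points, each with a probability vector over the iterates, starting from one block with the uniform vector. Call a block \emph{mixed} if its vector is not a point mass.

In each round, halve every mixed block that has more than one point, copying its vector to both halves. Then replace the vectors of the mixed blocks by a vertex of the polytope of choices that preserve the~$m+1$ averaged empirical risks. With~$b$ such blocks, a vertex has at most~$b+m+1$ non-zero entries, so at most~$m+1$ blocks remain mixed. After~$\lceil \log_2 Q \rceil$ rounds, the mixed blocks are single points, and assigning them any iterate changes each risk by at most~$(m+1)B/N'$. The result has at most~$K = 1 + (m+1)\lceil \log_2 Q \rceil$ pieces, and Theorem~\ref{T:algorithm} holds for it with~$4\zeta'_{2m+2}$ replaced by~$2\zeta'_K + (m+1)B/N'$.
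\end{remark}

\section{Applications}
\label{S:applications}

We illustrate cases~(i) and~(ii) of Theorem~\ref{T:main} and then give a consequence of Proposition~\ref{T:splice} outside of learning.

\subsection{Rate-constrained learning: Piecewise classifiers}

Let~$\calE$ be a class of binary classifiers, or \emph{experts}, of VC dimension~$d_\textup{VC}$, and let~$\calH = \calE_K$. Suppose the losses are indicators, as for error rates or group-wise positive rates, and that~$N$ samples are drawn from each distribution. By Sauer's lemma, $\calH$ produces at most~$(N+1)^{K(d_\textup{VC}+1)}$ labelings of~$N$ points. If Assumptions~\ref{A:score} and~\ref{A:slater} hold and some expert is feasible, then~\eqref{E:patterns} and case~(i) give
\begin{equation*}
	\big| P^\star - \hat D^\star \big| \leq \frac{2m+1}{K-1}
	+ \Big( 1 + \frac{1}{\xi} \Big)
	\left[ 2\sqrt{\frac{2K(d_\textup{VC}+1)\log(N+1)}{N}} + \sqrt{\frac{\log(2/\delta)}{2N}} \right]
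\end{equation*}
with probability at least~$1-(m+1)\delta$. Beyond these assumptions, the bound depends on the distributions only through the margin~$\xi$.

\subsection{Learning with smooth models: Lipschitz predictors}

Smooth models contain no discontinuous splices, but they can approximate those with few pieces.

\begin{corollary}\label{T:lipschitz}
Let~$\calH$ be the class of $\Lambda$-Lipschitz functions from~$\calX$ to~$[0,1]$. Suppose~$g$ is $1$-Lipschitz and~$g(\bx)$ has a density bounded by~$\kappa$ under each~$\fkD_i$. Then the approximation condition in case~(ii) holds with~$\calG = \calH$ and~$\omega = (2m+1)B\kappa/\Lambda$.
\end{corollary}

\begin{proof}
Given~$\phi \in \calH_{2m+2}$, let~$\calZ$ be the set of points whose score is at least~$1/(2\Lambda)$ away from every threshold. Points of~$\calZ$ in different pieces are at least~$1/\Lambda$ apart, so~$\phi$ is $\Lambda$-Lipschitz on~$\calZ$. A real-valued Lipschitz function extends to the whole space with the same constant~\cite{McShane34}. Truncating this extension to~$[0,1]$ gives an~$f \in \calH$ that agrees with~$\phi$ on~$\calZ$. The complement of~$\calZ$ has probability at most~$(2m+1)\kappa/\Lambda$ under each~$\fkD_i$.
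\end{proof}

For a fixed feasibility margin, the duality gap is thus~$O(m/\Lambda)$ for all bounded losses and all conditional laws of the labels. This includes labels that oscillate on a scale much finer than~$1/\Lambda$, where~$\calH$ is far from the best unrestricted predictor and bounds based on approximating that predictor~\cite{Chamon23,Barthakur25} remain of constant order.

\subsection{Fair division: Unequal shares}

\begin{corollary}\label{T:cake}
Let~$\pi_1,\dots,\pi_n$, $n \geq 2$, be non-atomic probability measures on~$[0,1]$ and let~$p_1,\dots,p_n \geq 0$ sum to one. With at most~$2n-1$ cuts, $[0,1]$ can be divided into sets~$\calZ_1,\dots,\calZ_n$ such that~$\pi_j(\calZ_j) = p_j$ for every~$j$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{T:splice} with~$m = n-1$, the score~$g(x) = x$, the risks~$R_{j-1}(\phi) = \pi_j(\{\phi = j\})$, and the constant predictors~$1,\dots,n$ with weights~$p_1,\dots,p_n$.
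\end{proof}

For~$n \geq 4$, this improves the bound of~$3n-4$ cuts of Crew, Narayanan, and Spirkl~\cite{Crew20}, which ensures~$\pi_j(\calZ_j) \geq p_j$. It is one more than the lower bound~$2n-2$ of Segal-Halevi~\cite{SegalHalevi19}, which is conjectured in~\cite{Crew20} to be exact.

\section{Conclusion}

This work showed that dual learning with non-convex losses does not need a decomposable function space. With non-atomic features, $2m+1$ additional pieces reproduce the risks of any randomized predictor. This gives nearly sharp duality gaps for piecewise models, explicit gaps for smooth ones, and deterministic solutions whose infeasibility comes only from estimation and optimization errors. We have not determined whether~$2m$ additional pieces always suffice, which would settle the conjecture of~\cite{Crew20} on the number of cuts. Nor do we know whether a splice with~$O(m)$ pieces can be found in time polynomial in~$m$.

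\appendices

\section{Proof of Proposition~\ref{T:splice}: The Duality Gap}
\label{X:splice}

We first state the result on the unit interval. Fix~$n \geq 1$ and integrable functions~$\bh_1,\dots,\bh_q: [0,1) \to \setR^n$. A \emph{schedule} is a right-continuous step function~$\sigma: [0,1) \to \{1,\dots,q\}$ with finitely many jumps. We write~$\abs{\sigma}$ for its number of jumps and set
\begin{equation*}
	\bF(\sigma) = \int_0^1 \bh_{\sigma(t)}(t)\,dt.
\end{equation*}

\begin{lemma}\label{T:schedule}
Take finitely many schedules~$\sigma^j$ and weights~$p_j \geq 0$ that sum to one. Let~$\br = \sum_j p_j \bF(\sigma^j)$ and~$s = \sum_j p_j |\sigma^j|$. Then there is a schedule~$\sigma$ with~$\bF(\sigma) = \br$ and~$\abs{\sigma} < s + 2n$.
\end{lemma}

Let us first deduce the proposition from this lemma. Let~$\bar\fkD$ be the average of~$\fkD_0,\dots,\fkD_m$ and let~$G$ be the distribution function of~$g(\bx)$ under~$\bar\fkD$. By Assumption~\ref{A:score}, $G$ is continuous, so~$U = G(g(\bx))$ is uniform on~$[0,1]$ under~$\bar\fkD$. For each~$\tau$, the event~$\{U < G(\tau)\}$ is contained in~$\{g(\bx) < \tau\}$ and both have probability~$G(\tau)$ under~$\bar\fkD$. They therefore agree almost surely under every~$\fkD_i$. Since every~$t \in (0,1)$ is of the form~$G(\tau)$, thresholding~$g(\bx)$ and thresholding~$U$ produce the same splices up to null sets.

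Let~$f_1,\dots,f_q$ list the components of the~$\phi_j$. For each~$a$ and~$i$, the measure~$\calZ \mapsto \E_{\fkD_i}[\ell_i(f_a(\bx),y) \ind(U \in \calZ)]$ is at most~$(m+1)B$ times the Lebesgue measure. Let its density be the $i$-th entry of~$\bh_a$, so that~$n = m+1$. Then~$\bF(\sigma)$ is the risk vector of the predictor~$f_{\sigma(U)}(\bx)$, which agrees almost surely with a splice with~$\abs{\sigma}+1$ pieces. Conversely, $\bR(\phi_j) = \bF(\sigma^j)$ for a schedule with~$|\sigma^j| \leq K_j - 1$.

Lemma~\ref{T:schedule} thus yields a splice with the required risks and fewer than~$\sum_j p_j K_j + 2m+2$ pieces. As the number of pieces is an integer, it is at most~$\lceil \sum_j p_j K_j \rceil + 2m+1$. Taking all~$K_j = 1$ gives~$\conv\bR(\calF) \subseteq \bR(\calF_{2m+2})$. Then~\eqref{E:interlace} follows from~\eqref{E:mixture} and weak duality.
\hfill$\blacksquare$

\medskip

It remains to prove the lemma. Counting the cuts of two complementary divisions together goes back to~\cite{Stromquist85}, exchanging the tails of penalized optimal paths appears in~\cite{Aggarwal94}, and interpolating over a fine triangulation is the device of~\cite{Kakutani41}. We combine these ideas, interpolating by concatenation instead of averaging.

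\begin{proof}[Proof of Lemma~\ref{T:schedule}]
Subtracting~$\br$ from every~$\bh_a$, we may assume~$\br = \bzero$. All norms are Euclidean. Let~$A = 1 + \int_0^1 \max_a \norm{\bh_a(t)}dt$, so that~$\norm{\bF(\sigma)} \leq A$ for every schedule. For~$\blam \in \setR^n$, define
\begin{equation*}
	J_{\blam}(\sigma) = \blam^\top \bF(\sigma) + \abs{\sigma},
	\qquad
	V(\blam) = \inf_\sigma J_{\blam}(\sigma),
	\qquad
	X_{\blam}(\sigma) = J_{\blam}(\sigma) - V(\blam) \geq 0,
\end{equation*}
where the infimum is over all schedules. We call~$X_{\blam}(\sigma)$ the \emph{excess} of~$\sigma$. We have
\begin{equation}\label{E:V}
	\abs{V(\blam)} \leq A\norm{\blam}
	\quad \text{and} \quad
	V(\blam) \leq \sum_j p_j J_{\blam}(\sigma^j) = s,
\end{equation}
where the upper bound in the first inequality comes from a constant schedule. Both~$J_{\blam}(\sigma)$ and~$V(\blam)$ are $A$-Lipschitz in~$\blam$, so the excess is $2A$-Lipschitz in~$\blam$.

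\medskip\noindent
\textbf{Exchange inequality.}
For~$t \in (0,1)$, let~$\sigma \oplus_t \sigma'$ be the schedule equal to~$\sigma$ on~$[0,t)$ and to~$\sigma'$ on~$[t,1)$. Additivity of the integral gives
\begin{equation*}
	\bF(\sigma \oplus_t \sigma') + \bF(\sigma' \oplus_t \sigma) = \bF(\sigma) + \bF(\sigma').
\end{equation*}
Each jump of~$\sigma$ or~$\sigma'$ away from~$t$ is inherited by exactly one of the two new schedules, and each of these has at most one further jump, at~$t$. Hence,
\begin{equation*}
	\abs{\sigma \oplus_t \sigma'} + \abs{\sigma' \oplus_t \sigma} \leq \abs{\sigma} + \abs{\sigma'} + 2.
\end{equation*}
Since the excess of~$\sigma' \oplus_t \sigma$ is non-negative, it follows that
\begin{equation}\label{E:exchange}
	X_{\blam}(\sigma \oplus_t \sigma') \leq X_{\blam}(\sigma) + X_{\blam}(\sigma') + 2.
\end{equation}

\medskip\noindent
\textbf{Continuous interpolation.}
Fix~$\alpha \geq 1$ and let~$\epsilon = 1/(16(n+1)\alpha A^2)$. Triangulate the cube~$\calC = [-\alpha A, \alpha A]^n$ into simplices of diameter at most~$\epsilon/(4A)$ and list the vertices as~$\bv_1,\dots,\bv_Q$. For each~$b$, choose a schedule~$\sigma_b$ with~$X_{\bv_b}(\sigma_b) \leq \epsilon/2$.

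Let~$w_b(\blam)$ be the barycentric coordinate of~$\blam \in \calC$ at~$\bv_b$. These functions are continuous, non-negative, and sum to one. Call~$b$ \emph{active} at~$\blam$ if~$w_b(\blam) > 0$. At most~$n+1$ indices are active. Each of them satisfies~$\norm{\blam - \bv_b} \leq \epsilon/(4A)$ and therefore
\begin{equation}\label{E:active}
	X_{\blam}(\sigma_b) \leq \epsilon.
\end{equation}

Let~$t_b(\blam) = w_1(\blam) + \dots + w_b(\blam)$, with~$t_0 = 0$, and let~$\sigma_{\blam}$ be the schedule equal to~$\sigma_b$ on~$[t_{b-1}(\blam), t_b(\blam))$ for each~$b$. Then
\begin{equation*}
	\bF(\sigma_{\blam}) = \sum_{b=1}^Q \int_{t_{b-1}(\blam)}^{t_b(\blam)} \bh_{\sigma_b(t)}(t)\,dt
\end{equation*}
is continuous in~$\blam$. Moreover, $\sigma_{\blam}$ is obtained from the active schedules by at most~$n$ successive operations~$\oplus_t$. By~\eqref{E:exchange} and~\eqref{E:active}, its excess is at most~$2n + (n+1)\epsilon$. Together with~\eqref{E:V}, this gives
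\begin{equation}\label{E:selection}
	\blam^\top \bF(\sigma_{\blam}) + \abs{\sigma_{\blam}} \leq s + 2n + \frac{1}{16\alpha A^2}
	\quad \text{for all } \blam \in \calC.
\end{equation}

\medskip\noindent
\textbf{Fixed point.}
The continuous map~$\blam \mapsto \alpha\bF(\sigma_{\blam})$ sends~$\calC$ into itself. By Brouwer's theorem, it has a fixed point~$\blam$, at which~\eqref{E:selection} reads
\begin{equation}\label{E:fixed}
	\frac{\norm{\blam}^2}{\alpha} + \abs{\sigma_{\blam}} \leq s + 2n + \frac{1}{16\alpha A^2}.
\end{equation}
We claim that~$\abs{\sigma_{\blam}} < s+2n$. If~$\norm{\blam} > 1/(4A)$, this follows directly from~\eqref{E:fixed}. Otherwise, \eqref{E:V} and~\eqref{E:active} show that every active index satisfies
\begin{equation*}
	\abs{\sigma_b} \leq V(\blam) + \epsilon - \blam^\top\bF(\sigma_b) \leq 2A\norm{\blam} + \epsilon < 1.
\end{equation*}
All active schedules are then constant, so that~$\abs{\sigma_{\blam}} \leq n < s+2n$. In both cases, \eqref{E:fixed} also gives
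\begin{equation*}
	\norm{\bF(\sigma_{\blam})}^2 = \frac{\norm{\blam}^2}{\alpha^2} \leq \frac{s+2n+1}{\alpha}.
\end{equation*}

\medskip\noindent
\textbf{Limit.}
Letting~$\alpha \to \infty$ shows that~$\bzero$ lies in the closure of~$\{\bF(\sigma) \mid \abs{\sigma} \leq S\}$, where~$S$ is the largest integer smaller than~$s+2n$. These schedules are described by one of finitely many sequences of~$S+1$ labels and by points~$0 \leq t_1 \leq \dots \leq t_S \leq 1$, on which~$\bF$ depends continuously. The set is therefore compact and contains~$\bzero$.
\end{proof}

\section{Proof of Proposition~\ref{T:approx}: The Approximation Gap}
\label{X:approx}

Weak duality gives~$P^\star - D^\star \geq 0$, so only the upper bounds need proof.

\medskip\noindent
\textbf{Case (i).}
Let~$\beta = (2m+1)/(K-K_0)$. If~$\beta \geq 1$, the claim follows from~$0 \leq D^\star \leq P^\star \leq B$. Otherwise, let~$f_0 \in \calE_{K_0}$ be feasible and take any~$\br \in \conv\bR(\calE_K)$ with~$r_i \leq c_i$ for~$i \geq 1$. The vector~$(1-\beta)\br + \beta\bR(f_0)$ also satisfies the constraints. It is a convex combination of risk vectors of splices whose average number of pieces is
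\begin{equation*}
	(1-\beta)K + \beta K_0 = K - (2m+1).
\end{equation*}
By Proposition~\ref{T:splice}, it is the risk vector of a member of~$\calE_K = \calH$. Hence, $P^\star \leq r_0 + \beta B$. Taking the infimum over~$\br$ and using Lemma~\ref{T:mixture} gives~$P^\star \leq D^\star + \beta B$.

\medskip\noindent
\textbf{Case (ii).}
Consider the problem over~$\calG$ with levels~$c_i - \omega$. Its dual function is~$d_\calG(\bmu) + \omega\norm{\bmu}_1$, and~$f'$ is strictly feasible for it with margin~$\xi$. By Lemma~\ref{T:mixture}, $\bmu_\omega$ exists and~$\norm{\bmu_\omega}_1 \leq B/\xi$. By~\eqref{E:interlace}, for every~$\epsilon > 0$ there is a~$\phi \in \calG_{2m+2}$ such that
\begin{equation*}
	R_0(\phi) \leq d_\calG(\bmu_\omega) + \omega\norm{\bmu_\omega}_1 + \epsilon
	\quad \text{and} \quad
	R_i(\phi) \leq c_i - \omega, \quad i = 1,\dots,m.
\end{equation*}
The~$f \in \calH$ associated with~$\phi$ in case~(ii) is then feasible, so~$P^\star \leq R_0(\phi) + \omega$. Since~$\calH \subseteq \calG$, we also have~$d_\calG(\bmu_\omega) \leq d(\bmu_\omega) \leq D^\star$. Thus, $P^\star \leq D^\star + (1+\norm{\bmu_\omega}_1)\omega + \epsilon$, and we let~$\epsilon \to 0$.
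\hfill$\blacksquare$

\section{Proof of Proposition~\ref{T:lower}: The Lower Bound}
\label{X:lower}

The construction extends the interleaved supports used in~\cite{Stromquist85,SegalHalevi19}. Let~$\calX = \setR$, $g(x) = x$, and~$\calY = \{0,\dots,K-1\}$. The class~$\calE$ consists of the constants in~$\calY$ and one more constant~$\perp$, which we interpret as abstaining. Place consecutive unit intervals, or \emph{cells}, in the order
\begin{equation*}
	S_0,\ G_1,\ S_1,\ \dots,\ G_m,\ S_m,\ A_1,\ \dots,\ A_{K-1}.
\end{equation*}

Let~$w = 1/(K+2m-1)$. The distribution~$\fkD_0$ is uniform within each cell. It gives mass~$2w$ to each \emph{inner} cell~$S_1,\dots,S_{m-1}$ and mass~$w$ to each of~$S_0$, $S_m$, $A_1,\dots,A_{K-1}$. These masses sum to one. The label is~$0$ on the~$S_i$ and~$a$ on~$A_a$, and~$\ell_0(z,y) = \ind(z \neq y)$. For~$i \geq 1$, the feature is uniform on~$G_i$ under~$\fkD_i$, the label is~$0$, $\ell_i(z,y) = \ind(z \neq {\perp})$, and~$c_i = 1-\beta$. A predictor is thus feasible if and only if it abstains on at least a fraction~$\beta$ of each~$G_i$.

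\medskip\noindent
\textbf{Dual value.}
The constant~$\perp$ has risk vector~$(1,0,\dots,0)$ and is strictly feasible with margin~$1-\beta$. The predictor equal to~$0$ from~$S_0$ through~$S_m$ and to~$a$ on~$A_a$ has~$K$ pieces and risk vector~$(0,1,\dots,1)$. Mixing the two with weights~$\beta$ and~$1-\beta$ in~\eqref{E:mixture} gives~$D^\star(\calE_K) \leq \beta$.

\medskip\noindent
\textbf{Primal value.}
Let~$\phi \in \calE_{K'}$ be feasible. Say that a piece \emph{serves} a cell~$S_i$ or~$A_a$ if it predicts the label of that cell on a subset of positive length. Suppose~$u$ inner cells and~$v$ other cells are served. No piece serves two cells. Indeed, they would share a label and so be of the form~$S_i,S_{i'}$, and the piece would predict~$0$ on an entire cell~$G_j$ between them, contradicting feasibility. Hence, at least~$u+v$ pieces do not abstain.

Every~$G_i$ meets an abstaining piece. If the served inner cells are~$S_{i_1},\dots,S_{i_u}$, from left to right, they separate the cells~$G_1, G_{i_1+1},\dots,G_{i_u+1}$ from one another. There are therefore at least~$u+1$ abstaining pieces, so~$K' \geq 2u+v+1$. The probability of a correct prediction is at most the mass of the served cells, which is~$(2u+v)w \leq (K'-1)w$. Thus,
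\begin{equation*}
	R_0(\phi) \geq 1 - (K'-1)w = \frac{K+2m-K'}{K+2m-1},
\end{equation*}
as claimed.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{T:empirical}: The Empirical Gap}
\label{X:empirical}

By the union bound, the~$m+1$ inequalities in Assumption~\ref{A:uniform} hold simultaneously with probability at least~$1-(m+1)\delta$. We work on this event.

\medskip\noindent
\textbf{Value.}
For all~$f \in \calH$ and~$\bmu \in \setR_+^m$, we have~$|L(f,\bmu) - \hat L(f,\bmu)| \leq (1+\norm{\bmu}_1)\bar\zeta$. The same bound then holds for~$|d(\bmu) - \hat d(\bmu)|$. The optimality of~$\bmu^\star$ and~$\bhmu$ gives
\begin{equation*}
	d(\bhmu) - \hat d(\bhmu) \leq D^\star - \hat D^\star \leq d(\bmu^\star) - \hat d(\bmu^\star),
\end{equation*}
which proves~\eqref{E:empirical}.

\medskip\noindent
\textbf{Primal recovery.}
If~$\hat\bR(\calH)$ is closed, then it is compact and so is its convex hull. By Lemma~\ref{T:mixture} applied to the empirical distributions, there is a convex combination~$\hat\br = \sum_j p_j \hat\bR(f_j)$, with~$f_j \in \calH$ and~$p_j > 0$, such that~$\hat r_0 = \hat D^\star$ and~$\hat r_i \leq c_i$ for~$i \geq 1$. Then
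\begin{equation*}
	\sum_j p_j \hat L(f_j,\bhmu) = \hat r_0 + \sum_{i=1}^m \hat\mu_i^\star(\hat r_i - c_i) \leq \hat D^\star = \hat d(\bhmu).
\end{equation*}
Each~$\hat L(f_j,\bhmu)$ is at least~$\hat d(\bhmu)$, so every~$f_j$ minimizes~$\hat L(\cdot,\bhmu)$. In particular, the vectors~$\hat\bR(f_j)$ lie in a hyperplane of~$\setR^{m+1}$. By Carath\'eodory's theorem, we may assume there are at most~$m+1$ of them.

Now apply Proposition~\ref{T:splice} to these~$f_j$ and~$p_j$ under the true distributions. It gives a splice~$\hat\phi \in \calH_{2m+2}$ of the~$f_j$ with~$\bR(\hat\phi) = \sum_j p_j\bR(f_j)$. Hence, $|R_i(\hat\phi) - \hat r_i| \leq \zeta_i$ for~$i = 0,\dots,m$, which proves~\eqref{E:recovery}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{T:algorithm}}
\label{X:algorithm}

\noindent
\textbf{Dual ascent.}
This part is the standard analysis of dual subgradient methods~(see, e.g., \cite{Nedic09}). Let~$s_i^{(t)} = \hat R_i(f^{(t)}) - c_i$, so that~$\|\bs^{(t)}\|^2 \leq mB^2$. Denote by~$\bar\bs$ and~$\bar r_0$ the averages over~$t$ of~$\bs^{(t)}$ and~$\hat R_0(f^{(t)})$. Since projecting onto~$\setR_+^m$ is non-expansive, every~$\bmu \in \setR_+^m$ satisfies
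\begin{equation*}
	\|\bmu^{(t+1)} - \bmu\|^2 \leq \|\bmu^{(t)} - \bmu\|^2 + 2\eta(\bmu^{(t)} - \bmu)^\top\bs^{(t)} + \eta^2 mB^2.
\end{equation*}
Step~3 of Algorithm~\ref{L:splice} gives~$\hat R_0(f^{(t)}) + \bmu^{(t)\top}\bs^{(t)} \leq \hat D^\star + \rho$. Summing both inequalities over~$t$ and substituting the value of~$\eta$, we obtain
\begin{equation}\label{E:regret}
	\bar r_0 + \bmu^\top\bar\bs \leq \hat D^\star + \rho + \frac{1+\norm{\bmu}^2}{2}\,B\sqrt{\frac{m}{T}}.
\end{equation}
Taking~$\bmu = \bzero$ shows that~$\bar r_0 \leq \hat D^\star + \epsilon_T$. Next, take~$\bmu = \bhmu + \be_i$, whose norm is at most~$1+\Delta$. Since~$\bar r_0 + (\bhmu)^\top\bar\bs$ is the average of the~$\hat L(f^{(t)},\bhmu)$, it is at least~$\hat D^\star$. Thus, \eqref{E:regret} gives~$\bar s_i \leq \epsilon_T$.

Let~$\br = \frac{1}{T}\sum_t \bR(f^{(t)})$. On the event used in Appendix~\ref{X:empirical}, these bounds and~\eqref{E:sandwich} yield
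\begin{equation}\label{E:average}
	r_0 \leq P^\star + (2+\Delta)\bar\zeta + \epsilon_T
	\quad \text{and} \quad
	r_i \leq c_i + \zeta_i + \epsilon_T, \quad i = 1,\dots,m.
\end{equation}

\medskip\noindent
\textbf{Splicing.}
Condition on the iterates, which are independent of the second sample. Let~$\calS = \{f^{(0)},\dots,f^{(T-1)}\}_{2m+2}$ and~$\zeta' = \zeta'_{2m+2}$. By~\eqref{E:zetaK} and the union bound, with probability at least~$1-(m+1)\delta$,
\begin{equation*}
	\|\bR(\psi) - \check\bR(\psi)\|_\infty \leq \zeta' \quad \text{for all } \psi \in \calS.
\end{equation*}
As~$\calS$ contains the iterates, the target~$\check\br = \frac{1}{T}\sum_t \check\bR(f^{(t)})$ is within~$\zeta'$ of~$\br$. By Proposition~\ref{T:splice}, some~$\psi \in \calS$ has~$\bR(\psi) = \br$ and hence~$\|\check\bR(\psi) - \check\br\|_\infty \leq 2\zeta'$. The output~$\phi$ does at least as well, so
\begin{equation*}
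	\|\bR(\phi) - \br\|_\infty \leq \|\bR(\phi) - \check\bR(\phi)\|_\infty + \|\check\bR(\phi) - \check\br\|_\infty + \|\check\br - \br\|_\infty \leq 4\zeta'.
\end{equation*}
Combining this with~\eqref{E:average} and taking a union bound over the two samples proves the theorem.
\hfill$\blacksquare$

\end{document}
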